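# Cross-Iteration Coded Computing: $n$ Iterations on a Large Matrix for the Download of One

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cross-iteration coded computing merges $n$ steps of a linear iteration into one round of communication, but the master then downloads an amount of data exponential in $n$. We show that this penalty can be avoided for large matrices in exact real arithmetic. Each worker stores at most $N^2/m$ linear combinations of the entries of an $N\times N$ matrix. For fixed $\epsilon>0$ and $N\ge (mn)^{O(n\log n)}$, we construct a code on $(mn)^{O(n\log n)}\log N$ workers that supports two algorithms. The first recovers all $n$ iterates $\mathbf A\mathbf x,\dots,\mathbf A^n\mathbf x$ in one round, with total download $(1+\epsilon)nN$. The second recovers the last iterate in two rounds, with total download $(1+\epsilon)N$, essentially the cost of one matrix-vector product. Among smooth schemes with linear storage, the second download is optimal up to the factor $1+\epsilon$, and the first is nearly optimal when $1\ll n\ll m$. With a fixed linear decoder, one round requires download $\Omega_n(m^{\lfloor n/2\rfloor}N)$. The gains are in communication only: the number of workers remains at least exponential in $n$, and we claim no saving in computation.**

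## I. Introduction

This paper asks how much data the master must collect when several iterations share a round of communication. Haddadpour, Yang, Cadambe and Grover [1] showed that coded storage can reduce $n$ rounds to one. Each of their workers sends only a vector or two. However, exponentially many workers must reply, so the total download far exceeds that of the uncoded baseline.

For large matrices, with linear storage and exact real arithmetic, we show that this exchange of bandwidth for latency is unnecessary. Our contributions are as follows.

- We compute $n$ iterations in one round, with essentially the download of the $n$-round baseline.
- We compute $n$ iterations in two rounds, with essentially the download of a *single* iteration. The first round does not depend on the input vectors, so it is run only once per matrix.
- We prove lower bounds for smooth schemes with any number of workers. They show that the first result needs more than a fixed linear decoder, and that the second needs its extra round.

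### A. Motivation: The Download Cost of Saving Rounds

The iterative algorithms of [1] include gradient descent and its accelerated version for quadratic losses. After $n$ steps they output

$$\mathbf x^{(n)}=p(\mathbf A)\mathbf x+q(\mathbf A)\mathbf y,\tag{1}$$

where $\mathbf A\in\mathbb R^{N\times N}$ and $p,q$ are polynomials of degree at most $n$.

We use the following model. Worker $i$ stores $L_i(\mathbf A)$, where $L_i$ is a fixed linear map of rank at most $N^2/m$. The master keeps nothing about $\mathbf A$. The encoders of [1] are linear, and some such restriction is needed, since otherwise the encoder could compute $\mathbf A^n$ itself.

In each round the master broadcasts a message. Every worker replies with a function of its storage and of the broadcasts so far. The *download* is the total number of reals returned by all workers in all rounds. The output must be exact for every input.

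A scheme is *polynomial*, or *smooth*, if all its maps are polynomial, or $C^\infty$. Lower bounds need such a condition, because one real number can otherwise encode a whole matrix.

To compute $\mathbf A^n\mathbf x$, the baseline divides the rows among $m$ workers, uses $n$ rounds, and downloads $nN$ numbers. For even $n$, the algorithm of [1] uses one round and downloads $(2m^{n/2}-1)N$ numbers per input vector. This raises the question: *can coding save rounds without increasing the download, and can it reduce both at once?*

### B. Contribution: Fewer Rounds and Less Download

**Theorem 1.** *For every $\epsilon\in(0,1)$ there is a constant $C$ with the following property. Let $n,m\ge2$ be integers, put $\Xi=(mn)^{Cn\log n}$, and let $N\ge\Xi$. There is a linear storage code on at most $\Xi\log N$ workers, each storing at most $N^2/m$ numbers, that supports two polynomial schemes.*

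*(a) In one round, in which only $\mathbf x$ is broadcast, the master obtains $\mathbf A\mathbf x,\dots,\mathbf A^n\mathbf x$ with download at most $(1+\epsilon)nN$.*

*(b) In two rounds the master obtains (1), for any $p,q$ of degree at most $n$, with download at most $(1+\epsilon)N$. The first round is independent of $\mathbf x,\mathbf y,p,q$ and downloads at most $N^\epsilon$ numbers. The second broadcasts $\mathbf x,\mathbf y,p,q$ and at most $N^\epsilon$ further numbers.*

Longer computations can be cut into blocks. This beats the baseline in both rounds and download by a factor that grows with $N$ and $n$.

**Corollary 1.** *Fix $m\ge2$ and $\epsilon\in(0,1)$. For large $N$ there is an integer $b=\Theta(\log N/(\log\log N)^2)$ such that, for every $n$, at most $N^\epsilon$ workers with linear storage $N^2/m$ compute (1) in $1+\lceil n/b\rceil$ rounds with download at most $(1+\epsilon)\lceil n/b\rceil N$.*

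**Theorem 2.** *Fix $n\ge3$ and $m\ge2$, and let $N\to\infty$. Suppose a smooth scheme with linear storage $N^2/m$ and any number of workers computes $\mathbf A^n\mathbf x$ with download $D$.*

*(a) With any number of rounds, $D\ge N$.*

*(b) With one round,*
$$D\ge(1-o(1))\Big(\frac1{n-2}+\frac1m\Big)^{-1}N.$$

*(c) With one round, and with output a fixed linear function of the replies,*
$$D\ge(1-o(1))\,(n+1)^{-(n+1)}\,m^{\lfloor n/2\rfloor}N.$$

| Scheme for $\mathbf A^n\mathbf x$ | Rounds | Download | Workers |
|---|---|---|---|
| Baseline | $n$ | $nN$ | $m$ |
| [1], even $n$, storage $O(nN^2/m)$ | 1 | $(2m^{n/2}-1)N$ | $2m^{n/2}-1$ |
| Theorem 1(a), $N\ge\Xi$ | 1 | $(1+\epsilon)nN$ | $\Xi\log N$ |
| Theorem 1(b), $N\ge\Xi$ | 2 | $(1+\epsilon)N$ | $\Xi\log N$ |

Our code uses more workers than that of [1]. It does not settle the question, raised there, of the least storage and computation overhead. We also make no claim about numerical stability.

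The construction rests on an identity resembling the Cayley–Hamilton theorem:

$$\mathbf A^t=\mathbf R_t(\mathbf A)+\sum_{j=0}^{t-1}\mathbf F_{t,j}\,\mathbf A^j.\tag{2}$$

The matrices $\mathbf F_{t,j}$ depend on $\mathbf A$ only through at most $N^\epsilon$ scalars, which we call the *digest*. The vector $\mathbf R_t(\mathbf A)\mathbf x$ can be downloaded with almost no overhead.

### C. Related Work

The scheme of [1], [2] builds on the codes for matrix chains in [3]. Later codes for chains [4], [5] allow more general partitions and reduce storage. All of these decode by interpolation, so Theorem 2(c) limits their download for our problem.

For homomorphic secret sharing, Fosli, Ishai, Kolobov and Wootters [6] showed that nonlinear reconstruction can exceed the best linear download rate. Their constraint is privacy, whereas ours is storage.

We borrow several ideas.

- Lemma 1 interpolates parity on the central Hamming weights. This is the device with which Alman and Williams [7] proved that Walsh–Hadamard matrices are not rigid; see also [8]. We apply it to the operator that exchanges two tensor factors.
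- Decompositions into parts of low rank under different partial transposes are studied in [9]. Links between rigidity and unexpectedly efficient protocols go back to [10].
- Lemma 4 uses the polynomial packing of communication-efficient gradient codes [11].
- Our lower bounds use ranks of derivatives, in the manner of [12], [13].

Section II gives the code and proves Theorem 1 and Corollary 1. Section III proves Theorem 2.

## II. Cross-Iteration Coding with a Digest

### A. Preliminary Lemmas

Let $S$ be the swap $v\otimes w\mapsto w\otimes v$ on $\mathbb R^Q\otimes\mathbb R^Q$. The first lemma writes the identity as a slightly modified swap plus two error terms. In each error term, a basis vector in the first factor confines the second factor to a small subspace.

**Lemma 1.** *For every $\eta>0$ there are $\gamma>0$ and $k_0$ such that the following holds for $Q=4^k$ with $k\ge k_0$. For $\sigma\in\{0,1\}$ there are an orthonormal basis $(f^\sigma_u)_{u\in[Q]}$ of $\mathbb R^Q$ and subspaces $W_u^\sigma\subseteq\mathbb R^Q$ of dimension at most $Q^{1-\gamma}$, and there is a decomposition*

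$$I=ZS+E_0+E_1.\tag{3}$$

*Here $Z$ is a sum of at most $Q^\eta$ operators of the form $Z'\otimes Z''$, and the image of $E_\sigma$ lies in $\sum_u f_u^\sigma\otimes W_u^\sigma$.*

**Parameters.** In this section, constants in $O(\cdot)$ depend only on $\epsilon$. Fix $\eta\le\epsilon/8$ with $1/\eta$ an integer, and take $\gamma,k_0$ from Lemma 1. Make the following choices in order.

- Put $h=\lceil(4n/\eta)\ln(2n/\eta)\rceil$.
- Let $Q=4^k$ be smallest such that $k\ge k_0$, $Q^\gamma\ge2hm$ and $Q^\eta\ge2n+1$.
- Let $G$ be the largest integer with $(7n/\eta)\,G\,Q^G\le N$.
- Put $\ell=\lceil N/Q^G\rceil$, $d=\lfloor\eta G/n\rfloor$ and $T=\lceil(1+3\eta)\ell\rceil$.

Then $h=O(n\log n)$ and $Q=(mn)^{O(1)}$. For large $C$, the assumption $N\ge\Xi$ gives $G\ge h\ge n/\eta$. Consequently

$$d\ge\frac{\eta G}{2n},\qquad \frac{7nG}{\eta}\le\ell\le\frac{7n(G+1)Q}{\eta},\qquad N\le N':=\ell Q^G\le(1+\eta)N.\tag{4}$$

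We pad the matrix and the vectors with zeros and work in

$$V=\mathbb R^{N'}=\mathbb R^\ell\otimes(\mathbb R^Q)^{\otimes G}.$$

The factors of $V$ are called *digits* $0,1,\dots,G$.

**Tensors.** A *tensor of degree $t$* is an element $\tau\in V^{\otimes(2t+2)}$. Its legs are an output leg $\mathsf o$, an input leg $\mathsf r_0$, and a row leg $\mathsf r_j$ and column leg $\mathsf c_j$ for each $1\le j\le t$. It defines a matrix $\tau(\mathbf A)$ by

$$\tau(\mathbf A)_{o,r_0}=\sum_{r_1,c_1,\dots,r_t,c_t}\tau[o,r_0,r_1,c_1,\dots,r_t,c_t]\prod_{j=1}^t\mathbf A_{r_jc_j}.$$

With $\delta$ the Kronecker delta, the *chain*

$$\chi_t=\delta(\mathsf o,\mathsf r_t)\prod_{j=1}^t\delta(\mathsf c_j,\mathsf r_{j-1})$$

satisfies $\chi_t(\mathbf A)=\mathbf A^t$. It is a tensor product of smaller chains, one on each digit.

Swapping the legs $\mathsf o$ and $\mathsf c_j$ turns $\mathbf A^t$ into $\operatorname{tr}(\mathbf A^{t-j+1})\,\mathbf A^{j-1}$, so a long product collapses to a scalar. Lemma 1 lets us perform this swap digit by digit. Its error terms lead to the following definition.

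A *labelled set* is a set of pairs $(g,\sigma)\in[G]\times\{0,1\}$ with distinct digits $g$. A tensor of degree $t\le n$ is *anchored* if there are labelled sets $\Sigma_1,\dots,\Sigma_t$, each of size $d$, with this property: for every $j$ and every $(g,\sigma)\in\Sigma_j$, the tensor lies in the image of $E_\sigma$ acting on digit $g$ of the legs $(\mathsf o,\mathsf c_j)$. Every tensor of degree $0$ is anchored.

**Lemma 2.** *There is a list $\mu(\mathbf A)$, the digest, of at most $n^2\ell^2N^{4\eta}$ polynomials of degree at most $n$ in the entries of $\mathbf A$, such that the following hold for $1\le t\le n$.*

*(i) Identity (2) holds with $\mathbf R_t$ a sum of anchored tensors and with each matrix $\mathbf F_{t,j}$ a linear function of $\mu(\mathbf A)$.*

*(ii) There are finitely many anchored tensors $\alpha$ and affine scalar functions $a_{t,\alpha}$ such that*

$$\mathbf A^t=\sum_\alpha a_{t,\alpha}(\mu(\mathbf A))\,\alpha(\mathbf A).\tag{5}$$

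The next lemma determines how the workers are organized.

**Lemma 3.** *There are labelled sets $\Gamma_1,\dots,\Gamma_T$ of size $h$ such that every labelled set of size $d$ is disjoint from at most $\eta T/n$ of them.*

Lemmas 1–3 are proved in Appendix A.

### B. The Distributed Algorithms

There are two kinds of workers.

**Helpers** compute the digest. Split the $N$ columns of $\mathbf A$ into $2mn$ blocks of at most $N/(mn)$ columns. For every choice of $n$ blocks, one helper stores those blocks. This uses

$$K=\binom{2mn}{n}\le(2em)^n$$

helpers. Assign each monomial of degree at most $n$ to one helper that holds all its variables. For each polynomial of the digest, a helper returns the sum of the terms assigned to it. The master adds the replies.

**Teams** compute the anchored terms. Team $s\in[T]$ has one worker for each tuple $u=(u_g)\in[Q]^h$, indexed by the digits of $\Gamma_s$. Define two orthogonal projections on $V$.

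- $\Omega_{s,u}$ projects digit $g$ onto $f^\sigma_{u_g}$ for every $(g,\sigma)\in\Gamma_s$, and fixes the other digits. Thus $\sum_u\Omega_{s,u}=I$.
- $\Pi_{s,u}$ projects onto the sum, over $(g,\sigma)\in\Gamma_s$, of the subspaces obtained from $V$ by replacing digit $g$ with $W^\sigma_{u_g}$. Its rank is at most $hQ^{-\gamma}N'\le N'/(2m)$.

Worker $(s,u)$ stores the product of $\mathbf A$ with a basis of the range of $\Pi_{s,u}$. It therefore knows $\mathbf A\Pi_{s,u}$.

**Lemma 4.** *Let $\mathbf v=\sum_\alpha\alpha(\mathbf A)\mathbf z_\alpha$ be a finite sum, where the tensors $\alpha$ are anchored and the vectors $\mathbf z_\alpha$ are known to all workers. In one round, the master can recover $\mathbf v$ linearly from $TQ^G$ numbers returned by the teams.*

*Proof.* Say that team $s$ *serves* $\alpha$ if $\Gamma_s$ meets each of the sets $\Sigma_j$ of $\alpha$. By Lemma 3, at most $\eta T$ teams fail to serve a given $\alpha$. We claim that if team $s$ serves $\alpha$, then for every $u$,

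$$\Omega_{s,u}\,\alpha(\mathbf A)=\Omega_{s,u}\,\alpha(\mathbf A\Pi_{s,u}).\tag{6}$$

Fix $j$ and choose $(g,\sigma)\in\Gamma_s\cap\Sigma_j$. On digit $g$ of the legs $(\mathsf o,\mathsf c_j)$, the tensor $\alpha$ lies in $\sum_{w}f_w^\sigma\otimes W_w^\sigma$. Applying $\Omega_{s,u}$ to the leg $\mathsf o$ keeps only the summand $w=u_g$. The resulting tensor is therefore fixed by $\Pi_{s,u}$ acting on $\mathsf c_j$. Replacing $\mathbf A$ by $\mathbf A\Pi_{s,u}$ is the same as applying $\Pi_{s,u}$ to every leg $\mathsf c_j$. This proves (6).

Cut $\alpha(\mathbf A)\mathbf z_\alpha$ along digit $0$ into slices $\mathbf v_{\alpha,1},\dots,\mathbf v_{\alpha,\ell}\in(\mathbb R^Q)^{\otimes G}$. Choose distinct reals $\xi_1,\dots,\xi_\ell,\zeta_1,\dots,\zeta_T$. Let $\lambda_{\alpha,i}$ be the Lagrange polynomial that equals $1$ at $\xi_i$, vanishes at the other points $\xi_{i'}$, and vanishes at $\zeta_s$ for each team $s$ that does not serve $\alpha$. Put

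$$\mathbf h(\zeta)=\sum_\alpha\sum_{i=1}^\ell\lambda_{\alpha,i}(\zeta)\,\mathbf v_{\alpha,i}.$$

Then $\mathbf h(\xi_i)$ is the $i$th slice of $\mathbf v$, and $\deg\mathbf h<\ell+\lfloor\eta T\rfloor$.

Only tensors served by team $s$ contribute to $\mathbf h(\zeta_s)$. The projection $\Omega_{s,u}$ fixes digit $0$, so it acts slice by slice. By (6), worker $(s,u)$ can compute $\Omega_{s,u}\mathbf h(\zeta_s)$. This vector lies in a fixed space of dimension $Q^{G-h}$, and the worker returns its coordinates. Summing over $u$ gives $\mathbf h(\zeta_s)$, at a cost of $Q^G$ numbers per team.

Finally, $(1-\eta)(1+3\eta)\ge1+\eta$ implies

$$T-(\ell+\eta T)\ge\eta\ell.\tag{7}$$

So the master has enough values to interpolate $\mathbf h$. ∎

**Algorithm 1** OneRound$(\mathbf A,n,\mathbf x)$

1. **[A] Offline:** Store the blocks and projections described above.
2. **[B] Online:** The master broadcasts $\mathbf x$.
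3. The helpers return their parts of $\mu(\mathbf A)$.
4. In the same round, the teams return the replies of Lemma 4 for each of $\mathbf R_1(\mathbf A)\mathbf x,\dots,\mathbf R_n(\mathbf A)\mathbf x$.
5. **[C] Post-processing:** The master forms the matrices $\mathbf F_{t,j}$ and sets $\mathbf x_0=\mathbf x$. For $t=1,\dots,n$ it outputs $\mathbf x_t=\mathbf R_t(\mathbf A)\mathbf x+\sum_{j<t}\mathbf F_{t,j}\mathbf x_j$.

By (2) and induction, $\mathbf x_t=\mathbf A^t\mathbf x$. The teams do not use the digest, so lines 3 and 4 can run simultaneously.

**Algorithm 2** TwoRounds$(\mathbf A,p,q,\mathbf x,\mathbf y)$

1. **[A] Offline:** Use the same storage.
2. **[B] Online, round 1:** The helpers return their parts of $\mu(\mathbf A)$.
3. **Online, round 2:** The master broadcasts $\mu(\mathbf A)$, $\mathbf x$, $\mathbf y$ and the coefficients $p_t,q_t$ of $p,q$.
4. The teams return the replies of Lemma 4 for the single vector
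$$\mathbf v=\sum_{t=1}^n\sum_\alpha\alpha(\mathbf A)\Big[a_{t,\alpha}(\mu(\mathbf A))\,(p_t\mathbf x+q_t\mathbf y)\Big].$$
5. **[C] Post-processing:** The master outputs $\mathbf v+p_0\mathbf x+q_0\mathbf y$.

Every worker knows the bracketed vectors. By (5), the output equals (1). All maps in both algorithms are polynomial.

### C. Costs of the Algorithms

*Proof of Theorem 1.* Correctness was shown above. We now count the resources.

*Storage.* A helper stores at most $N^2/m$ numbers. A team worker stores at most $N'^2/(2m)\le N^2/m$.

*Workers.* Since $G\le\log N$, (4) gives $\ell,T\le(mn)^{O(1)}\log N$. The number of workers is therefore

$$TQ^h+K\le(mn)^{O(n\log n)}\log N,$$

which is at most $\Xi\log N$ for large $C$.

*Download.* For large $C$ and $N\ge\Xi$, the helpers return at most

$$Kn^2\ell^2N^{4\eta}\le(mn)^{O(n)}(\log N)^2N^{4\eta}\le N^{5\eta}\le\min\{N^\epsilon,\eta N\}$$

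numbers. This also bounds the length of the digest. One use of Lemma 4 costs

$$TQ^G\le(1+3\eta)N'+Q^G\le(1+3\eta)(1+\eta)N+\eta N\le(1+6\eta)N.$$

Algorithm 1 uses Lemma 4 for $n$ vectors, and Algorithm 2 for one. Since $7\eta\le\epsilon$, both bounds follow. ∎

*Proof of Corollary 1.* Let $b$ be the largest integer with $(mb)^{Cb\log b}\le N^{\epsilon/2}$, and use the code for $b$ iterations. Put $r=\lceil n/b\rceil$. Write $p(z)=\sum_{i<r}z^{bi}p^{[i]}(z)$ with $\deg p^{[i]}\le b$, and similarly for $q$.

Compute the digest once. Starting from $\mathbf v=0$, apply Horner's rule

$$\mathbf v\leftarrow\mathbf A^b\mathbf v+p^{[i]}(\mathbf A)\mathbf x+q^{[i]}(\mathbf A)\mathbf y,\qquad i=r-1,\dots,0.$$

By (5), each update takes one round and one use of Lemma 4. ∎

*Remark 1 (Stragglers).* By (7) and (4), Lemma 4 survives the loss of $7nG$ teams. Keeping $7nG+1$ copies of each helper multiplies their number and their download by $O(n\log N)$, which the estimates above absorb. Hence Theorem 1 also holds when any $7nG$ workers fail in each round.

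## III. Lower Bounds on the Download

### A. Arbitrary Smooth Decoders

*Proof of Theorem 2(a).* Fix $\mathbf x\ne0$. The derivative of $\mathbf A\mapsto\mathbf A^n\mathbf x$ at $\mathbf A=\mathbf I$ has rank $N$. This map factors smoothly through the $D$ downloaded numbers, so $D\ge N$. ∎

*Proof of Theorem 2(b).* Put $\nu=n-2$, and let $M$ be the largest multiple of $\nu$ with $M\le N-n$. Take $\mathbf x=e_1$ and consider the zero-padded matrices

$$\mathbf A=\begin{bmatrix}J&0\\U&\Delta+B\end{bmatrix}.$$

Here $J$ is the $n\times n$ shift $Je_i=e_{i+1}$, with $Je_n=0$. The matrix $\Delta=\operatorname{diag}(\theta_1,\dots,\theta_M)$ takes each of the values $1,\dots,\nu$ exactly $M/\nu$ times. The variables are $B\in\mathbb R^{M\times M}$ and $U\in\mathbb R^{M\times n}$.

The second block of $\mathbf A^n\mathbf x$ is

$$v(B,U)=\sum_{c=1}^M f_c(\Delta+B)e_c,\qquad f_c(z)=\sum_{i=1}^nU_{ci}z^{n-i}.$$

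Write $v=\Phi(g)$, where $g(B,U)\in\mathbb R^D$ lists the replies. All derivatives are taken at $(B,U)=(0,0)$. Let $\mathcal B$ and $\mathcal U$ be the spaces of $B$-directions and $U$-directions annihilated by $dg$. Each has codimension at most $D$.

We bound in two ways the rank of

$$\lambda^{T}d^3v(B,B',U),\qquad\lambda\in\mathbb R^M,\quad B,B'\in\mathcal B,\quad U\in\mathcal U,\tag{8}$$

viewed as a bilinear form between $\lambda\otimes B'$ and $B\otimes U$.

*Upper bound.* In the chain rule for $d^3(\Phi\circ g)$, every term except $d\Phi\cdot d^3g$ contains a first derivative of $g$. Those terms vanish on our directions. So (8) equals $\sum_{j\le D}(\lambda^T\phi_j)\,d^3g_j(B,B',U)$ for fixed vectors $\phi_j$. As there is only one round, the $j$th term depends on $B'$ through the storage map of a single worker. The rank is therefore at most $DN^2/m$.

*Lower bound.* In terms of second divided differences, (8) equals

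$$\sum_{a,b,c}\lambda_a\,(B_{ab}B'_{bc}+B'_{ab}B_{bc})\,f_c[\theta_a,\theta_b,\theta_c].$$

For the moment let $B,B'$ be unrestricted, and keep $U\in\mathcal U$. The part containing $\lambda_aB'_{ab}$ has rank at most $M^2$. The other part is block diagonal, and its block $(a,b)$ is the map

$$U\mapsto\big(f_c[\theta_a,\theta_b,\theta_c]\big)_{c\le M}.$$

As a polynomial in $z$, $f_c[z,\theta_b,\theta_c]$ is the quotient of $f_c$ by $(z-\theta_b)(z-\theta_c)$. For unrestricted $U$, these quotients are arbitrary polynomials of degree less than $\nu$, independently for each $c$. Hence, for fixed $b$, their values at $z=1,\dots,\nu$ are $\nu M$ independent linear forms in $U$. On $\mathcal U$ these forms have rank at least $\nu M-D$.

Each of the $\nu$ values equals $\theta_a$ for $M/\nu$ indices $a$. Summing over $a$ and $b$, the blocks have total rank at least $M\cdot(M/\nu)(\nu M-D)$.

Restricting $B'$ to $\mathcal B$ lowers the rank by at most $DM$. Restricting $B$ lowers it by at most $DnM$. Comparing the two bounds gives

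$$M^3-M^2-\frac{DM^2}{\nu}-(n+1)DM\le\frac{DN^2}{m}.$$

Since $M=(1-o(1))N$, the claim follows. ∎

### B. Fixed Linear Decoders

*Proof of Theorem 2(c).* Put $t=\lfloor n/2\rfloor$ and $M=\lfloor N/(n+1)\rfloor$. Let $\mathbf A$ have $M\times M$ blocks $B_1,\dots,B_n$ on its block subdiagonal and zeros elsewhere. Let $\mathbf x$ be supported on the first block. Linear decoding of the last block gives

$$\lambda^TB_n\cdots B_1\mathbf x=\sum_{j\le D}(\lambda^T\phi_j)\,g_j$$

for fixed vectors $\phi_j$. Take the mixed derivative in $B_1,\dots,B_n,\mathbf x$ at zero. The left side is unchanged. Each $g_j$ becomes a multilinear function of $\mathbf x$ and of one worker's encodings of the individual blocks.

View both sides as bilinear forms between $\lambda\otimes B_{n-1}\otimes B_{n-3}\otimes\cdots$, which contains $t$ matrices, and the remaining arguments. The right side has rank at most $D(N^2/m)^t$. The left side has rank $M^{2t+1}$, because choosing matrix units and a unit vector for the remaining arguments reads off any coordinate of the first tensor. Thus $D\ge m^tM^{2t+1}/N^{2t}$, and the claim follows since $2t+1\le n+1$. ∎

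## IV. Conclusion

With linear storage, exact arithmetic, sufficiently large matrices and enough workers, saving rounds need not increase the download appreciably. One round gives $n$ iterations at essentially the download of the baseline. Two rounds give them at essentially the download of one iteration, which no smooth scheme can improve.

Several questions remain open. Our one-round bounds differ when $m$ is not large compared with $n$. We do not know whether the number of workers can be made independent of $N$, or reduced to the number used in [1]. Our code is also designed without regard to computation or rounding error, and it would be useful to know how much of the gain survives when these are constrained.

## Appendix A: Proofs of Lemmas 1, 2, 3

*Proof of Lemma 1.* We first factor the swap on $\mathbb R^4\otimes\mathbb R^4$, and then take tensor powers.

Index the basis of $\mathbb R^4$ by $\mathbb F_2^2$, and define

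$$X(e_b\otimes e_a)=e_b\otimes e_{a+b},\qquad X'(e_b\otimes e_a)=e_{a+b}\otimes e_a.$$

The swap equals $XX'X$. Let $H=\frac12\big((-1)^{a\cdot b}\big)_{a,b}$, a symmetric orthogonal matrix. A direct calculation gives $X'=(H\otimes H)X(H\otimes H)$.

For each $b$ choose $c(b)\notin\{0,b\}$. Translation by $b$ is the product of the translations by $c(b)$ and $c(b)+b$. Both are nonzero translations, so both are involutions with eigenvalues $1,1,-1,-1$. This factors each of $X$ and $X'$ into two operators. Hence the swap equals $g_6\cdots g_1$, where

$$g_i=\sum_b f_bf_b^T\otimes\Theta_{i,b}$$

and every $\Theta_{i,b}$ is an involution with those eigenvalues. The basis $(f_b)$ is either $(e_b)$, which we call type $0$, or $(He_b)$, which we call type $1$. Let $(f_u^\sigma)$ be the $k$-fold product basis of type $\sigma$.

Identify $\mathbb R^Q\otimes\mathbb R^Q$ with the product of $k$ *sites* $\mathbb R^4\otimes\mathbb R^4$. Let $\mathcal N_i$ be the sum over all sites of the projection $(I-g_i)/2$ acting on that site. It is diagonalizable with eigenvalues $v\in\{0,\dots,k\}$, and $g_i^{\otimes k}$ acts as $(-1)^v$ on the $v$-eigenspace.

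Fix a small $\omega\in(0,1/12)$. Let $\pi$ be a polynomial of degree at most $2\omega k$ with $\pi(v)=(-1)^v$ for all integers $v$ satisfying $|v-k/2|\le\omega k$. Put $\Lambda_i=\pi(\mathcal N_i)\,g_i^{\otimes k}$. Telescoping gives

$$I=\Lambda_6\cdots\Lambda_1+\sum_{i=1}^6(I-\Lambda_i)\Lambda_{i-1}\cdots\Lambda_1.\tag{9}$$

*The error terms.* Let $E_\sigma$ collect the summands of (9) for which $g_i$ has type $\sigma$. The image of $I-\Lambda_i$ lies in the sum of the eigenspaces of $\mathcal N_i$ with $|v-k/2|>\omega k$.

If $g_i$ has type $\sigma$, then $\mathcal N_i$ preserves each space $f_u^\sigma\otimes\mathbb R^Q$. On that space its eigenvalue $v$ has multiplicity $2^k\binom kv$. By Hoeffding's inequality, the eigenvalues outside the central window account for a subspace $f_u^\sigma\otimes W_{i,u}$ with $\dim W_{i,u}\le2e^{-2\omega^2k}Q$.

Let $W_u^\sigma$ be the sum of $W_{i,u}$ over the indices $i$ of type $\sigma$. The image of $E_\sigma$ then lies in $\sum_uf_u^\sigma\otimes W_u^\sigma$. With $\gamma=\omega^2$ and $k$ large,

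$$\dim W_u^\sigma\le12e^{-2\omega^2k}Q\le Q^{1-\gamma}.$$

*The main term.* Moving the tensor powers to the right gives $\Lambda_6\cdots\Lambda_1=ZS$. Here $Z$ is a product of six operators, each a conjugate of some $\pi(\mathcal N_i)$ by a $k$th tensor power.

Each $\pi(\mathcal N_i)$ is a sum of operators acting on at most $2\omega k$ sites. Conjugation by a tensor power preserves the set of sites on which an operator acts. So $Z$ is a sum of operators acting on at most $12\omega k$ sites.

Choose a basis of the $4\times4$ matrices that contains the identity. Expand the first tensor factor of $Z$ in the corresponding product basis. Only basis elements with at most $12\omega k$ non-identity factors occur, and their number is

$$\sum_{j\le12\omega k}\binom kj15^j\le\Big(\frac{15e}{12\omega}\Big)^{12\omega k}.$$

This is at most $Q^\eta$ when $\omega$ is small enough in terms of $\eta$. ∎

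*Proof of Lemma 2.* Fix $t$. We expand $\chi_t$ into a tree of terms, in which each node is the sum of its children. At the root, the digits $1,\dots,G$ are *unmarked*. Digit $0$ is never changed.

The expansion has stages $j=t,t-1,\dots,1$, in this order. In stage $j$, scan the unmarked digits of the current term in increasing order. At digit $g$, use (3) to split the term into three children, by applying $ZS$, $E_0$ and $E_1$ to digit $g$ of the legs $(\mathsf o,\mathsf c_j)$. In the child produced by $E_\sigma$, mark digit $g$ with $(j,\sigma)$.

Along a branch, the stage *succeeds*, and ends, as soon as it has marked $d$ digits. It *fails* if the scan finishes with fewer marks. In either case the next stage then begins.

Every term is a tensor product over the digits, and a marked digit is never touched again. The final marks determine every choice along a branch. So the tree has at most $(2n+1)^G\le Q^{\eta G}$ leaves.

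*Claim.* A term $\tau$ at the end of a failed stage $j$ has the form

$$\tau=\sum_{r=1}^{\rho}\phi_r(\mathsf o,\mathsf r_{j-1})\otimes\beta_r(\mathsf r_j,\mathsf c_j,\dots,\mathsf r_t,\mathsf c_t)\otimes\prod_{1\le i<j}\delta(\mathsf c_i,\mathsf r_{i-1}),\qquad\rho\le\ell^2Q^{3\eta G}.\tag{10}$$

Before stage $j$, only the legs $\mathsf o,\mathsf c_{j+1},\dots,\mathsf c_t$ have been acted on. At that time, every digit therefore still has the factors $\delta(\mathsf c_i,\mathsf r_{i-1})$ for all $i\le j$. Those with $i<j$ survive stage $j$, and we set them aside.

Regard the rest of each digit of $\tau$ as a matrix, with rows indexed by $(\mathsf o,\mathsf r_{j-1})$ and columns by $(\mathsf r_j,\mathsf c_j,\dots,\mathsf r_t,\mathsf c_t)$. There are three cases.

- Digit $0$ has rank at most $\ell^2$.
- A marked digit has rank at most $Q^2$. There are at most $nd\le\eta G$ marked digits.
- An unmarked digit received $ZS$ in stage $j$, because the stage failed. The swap $S$ turns its factor $\delta(\mathsf c_j,\mathsf r_{j-1})$ into $\delta(\mathsf o,\mathsf r_{j-1})$, which leaves rank at most one. Each product operator in $Z$ acts separately on rows and columns. So the digit has rank at most $Q^\eta$.

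Ranks multiply under tensor products, which proves the claim.

Contracting $\beta_r$ with $t-j+1$ copies of $\mathbf A$ gives a scalar polynomial $\beta_r(\mathbf A)$ of degree at most $n$. Let $\mu(\mathbf A)$ list these polynomials, for all $t\le n$ and all nodes that end a failed stage. Each branch contains at most $n$ such nodes. The list therefore has length at most

$$n^2\,Q^{\eta G}\,\ell^2Q^{3\eta G}\le n^2\ell^2N^{4\eta}.$$

*Part (i).* Stop every branch at the end of its first failed stage. A leaf with no failed stage is anchored, with $\Sigma_j$ given by the marks of stage $j$. Let $\mathbf R_t$ be the sum of these leaves.

By (10), a term stopped at stage $j$ evaluates to

$$\Big(\sum_r\beta_r(\mathbf A)\,\phi_r\Big)\mathbf A^{j-1},$$

where $\phi_r$ is read as an $N'\times N'$ matrix. Collecting the terms with equal $j$ gives (2).

*Part (ii).* Run every branch to its leaf. Leaves with no failed stage are anchored, as before.

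For any other leaf, let $j$ be its last failed stage, and take the decomposition (10) at the end of that stage. The remaining stages act only on $\mathsf o,\mathsf c_1,\dots,\mathsf c_{j-1}$, so they leave each $\beta_r$ unchanged. The leaf thus equals $\sum_r\alpha_r\otimes\beta_r$. Here $\alpha_r$ is the tensor of degree $j-1$ obtained by applying the remaining operators of the branch to $\phi_r\otimes\prod_{i<j}\delta(\mathsf c_i,\mathsf r_{i-1})$.

Every stage $i<j$ succeeded, and so marked $d$ digits. On a digit marked $(i,\sigma)$, the last operator applied was $E_\sigma$ on the legs $(\mathsf o,\mathsf c_i)$. Later operators act on other digits and commute with it. Hence each $\alpha_r$ is anchored.

The leaf evaluates to $\sum_r\beta_r(\mathbf A)\,\alpha_r(\mathbf A)$. Summing over the leaves gives (5). ∎

*Proof of Lemma 3.* Choose the sets $\Gamma_s$ independently. Each consists of a uniformly random set of $h$ digits with independent uniform labels.

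Fix a labelled set $\Sigma$ of size $d$. Put $w_g=1/2$ on its digits and $w_g=1$ elsewhere. The probability that $\Gamma_s$ misses $\Sigma$ is the average of $\prod_gw_g$ over all $h$-subsets of $[G]$. By Maclaurin's inequality and (4), this is at most

$$\Big(1-\frac d{2G}\Big)^h\le e^{-\eta h/(4n)}\le\frac\eta{2n}.$$

By the Chernoff bound, more than $\eta T/n$ of the sets miss $\Sigma$ with probability at most $e^{-\eta T/(6n)}$. Since $T\ge\ell\ge7nG/\eta$, this is at most $e^{-7G/6}<3^{-G}$. There are at most $3^G$ labelled sets, so a union bound completes the proof. ∎
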